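# Exponentially rare overfitting global minima in one-hidden-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Soudry and Hoffer (2017) weigh the minima of a network's training loss by the angular volume of the differentiable regions containing them, and find that global minima outweigh local minima of high error. But once there are more weights than samples, the global minima themselves range from perfect predictors to pure memorization. Which kind carries the volume?

**Results:** Take $N$ Gaussian inputs of dimension $\sqrt N\le d_0=o(N)$, labelled by a teacher with $k\le (N/d_0)^{1-\epsilon}$ separated leaky ReLU neurons. Let the student have any width $k<d_1=o(\min\{N,(N/d_0)^3\})$. We prove that the regions containing global minima have volume $(d_0/N)^{(1+o(1))kd_0}$. Those containing any global minimum other than the teacher form a fraction $(d_0/N)^{(1+o(1))d_0}$ of this volume. So in a typical region that can fit the data, every fit equals the teacher on all inputs, without regularization and with up to nearly $N^{5/3}$ weights. Low test error persists when some labels are corrupted, while exact recovery stops being typical at width of order $N$.

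## 1 Introduction

**Motivation.** The training loss of a network with piecewise linear units is smooth on each of finitely many cones of first-layer weights. Soudry and Hoffer [1] measure a union of such regions by its angular volume. They compare the regions containing sub-optimal local minima with the union $\mathcal G$ of the regions containing global minima.

Their Theorem 9 gives two lower bounds on the volume of $\mathcal G$. One, roughly $e^{-2N\log N}$, comes from a network that memorizes the sample. The other, roughly $e^{-kd_0\log N}$, comes from a teacher of width $k$, if there is one. The second is much larger, but each counts the regions of just one solution. An over-parameterized network can memorize in very many ways, and together these might outweigh the teacher. We therefore ask:

*If a region is drawn from $\mathcal G$ according to angular volume, what do its global minima predict on new inputs?*

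**Main contributions.** Write $\alpha=N/d_0$. We let $N\to\infty$ under the following assumptions.

**Assumption 1.** The inputs $x_1,\dots,x_N\in\mathbb R^{d_0}$ are independent standard Gaussian vectors.

**Assumption 2.** We have $d_0\ge\sqrt N$ and $\alpha\to\infty$.

**Assumption 3.** The labels are $y_n=F^*(x_n)$, for a teacher $F^*(x)=\sum_{j=1}^k z_j^*f(u_j\cdot x)$ chosen independently of the inputs. Here $f$ is a leaky ReLU, $\|u_j\|=1$ and $z_j^*\ne0$. For a constant $\epsilon\in(0,1)$,
$$1\le k\le\alpha^{1-\epsilon},\qquad \sin\angle(u_i,u_j)\ge\epsilon\quad(i\ne j).$$

**Assumption 4.** The student's width satisfies $k<d_1=o(\min\{N,\alpha^3\})$.

Our main result, Theorem 5, says that a random region of $\mathcal G$ contains a global minimum differing anywhere from the teacher with probability $\alpha^{-(1+o(1))d_0}$. This is both an upper and a lower bound. We also find the exact exponent of the volume of $\mathcal G$ (Theorem 4), treat corrupted labels (Theorem 6), and show that the conclusion reverses when $d_1\ge CN$ (Theorem 7).

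**Plausibility of assumptions.** The Gaussian inputs, the lower bound on $d_0$ and the bound on $k$ are those of [1]. We add separation of the teacher's neurons, which holds with high probability for a random teacher. Some separation is needed, because the data cannot resolve two neurons with the same activation pattern. The output weights $z_j^*$ may be arbitrarily small or large.

If $d_0\le N^{2/3}$, Assumption 4 allows every width $k<d_1=o(N)$, and so covers the whole range of widths in [1]. For example, $d_0=N^{2/3}$ and $d_1=N/\log N$ give $N^{5/3}/\log N$ weights.

**Previous work.** Safran and Shamir [2], Karhadkar et al. [3] and Kim and Pilanci [4] study the training objective on random activation regions. They do not address the test error of a region conditioned on containing a global minimum.

That volume alone might explain generalization was proposed in [5, 6]. The closest theorem we know is due to Buzaglo et al. [7]. They show that a random classifier, conditioned on fitting the labels of a narrow teacher, has small test error. They assume quantized weights, or an angular margin in the continuous case. Harel et al. [8] treat label noise for networks with binary weights.

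These results use an Occam argument: a predictor drawn independently of the data is unlikely to fit it by accident. That argument does not apply here. After a region is drawn, all of its $d_0d_1$ weights can still be tuned to the data, and our claim concerns *every* tuning that fits. We also obtain zero test error, with the exact exponent of the failure probability.

Exact recovery of a teacher is known in other settings. Wang et al. [9] obtain it from weight decay. Zhang, Zhang and Luo [10] obtain it locally, near the teacher's parameters, for smooth activations. We use neither a penalty nor proximity to the teacher.

## 2 Preliminaries and notation

**Model.** Fix $\rho\neq1$, and let $f(t)=t$ for $t\ge0$ and $f(t)=\rho t$ for $t<0$. Equivalently,
$$f(t)=\beta|t|+(1-\beta)t,\qquad \beta=(1-\rho)/2\ne0. \tag{2.1}$$
For $W\in\mathbb R^{d_1\times d_0}$ with rows $w_i$, and $z\in\mathbb R^{d_1}$, the student is $F_{W,z}(x)=\sum_i z_if(w_i\cdot x)$. A *global minimum* is a pair $(W,z)$ with zero squared loss on the sample. We use the strict test error
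$$\operatorname{err}(W,z)=\mathbb P_x\big(F_{W,z}(x)\ne F^*(x)\big),$$
where $x$ is a fresh Gaussian input. By continuity, it vanishes only if $F_{W,z}\equiv F^*$.

**Additional notation.** Let $X=(x_1,\dots,x_N)$. "With high probability" (w.h.p.) means with probability tending to one over $X$. The constants $c,C>0$ may change from line to line and depend only on fixed parameters. We write $(m)_k=m(m-1)\cdots(m-k+1)$.

## 3 Basic properties of global minima

**Differentiable regions and angular volume.** We recall the objects of [1].

**Definition 1.** The hyperplanes $x_n^\perp$ cut $\mathbb R^{d_0}$ into open convex cones, called *cells*. A *differentiable region* is a product of $d_1$ cells, one for each row of $W$. The *angular volume* $\mathcal V$ of a set of matrices is its probability when the rows are independent and uniform on the unit sphere.

A region *contains* $(W,z)$ if it contains $W$.

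**Definition 2.** $\mathcal G$ is the union of the regions containing a global minimum. For $\eta\ge0$, $\mathcal O_\eta\subset\mathcal G$ is the union of the regions containing a global minimum with $\operatorname{err}>\eta$.

**The teacher's cells.** Let $\mathcal C_j$ be the cell of $u_j$, and let $v_j$ be its normalized spherical measure.

**Lemma 3.** Suppose that the cells $\pm\mathcal C_1,\dots,\pm\mathcal C_k$ are distinct, and let $W$ lie in a differentiable region.

1. If each $\mathcal C_j$ contains a row of $W$, then $W\in\mathcal G$.
2. A network equal to $F^*$ has, for each $j$, a neuron parallel to $u_j$ with nonzero output weight.
3. If each $\mathcal C_j$ contains a row of $W$ and $\mathcal C_1$ contains two, then $W\in\mathcal O_0$.

*Proof.* For (1), move these rows to the $u_j$, give them the output weights $z_j^*$, and set the other output weights to zero.

For (2), $F^*$ is non-differentiable at almost every point of $u_j^\perp$, and finitely many other hyperplanes cannot cover these points.

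For (3), replace $u_1$ by the two rows $u_1\pm\theta$, each with output weight $z_1^*/2$, where $\theta\perp u_1$ is small and nonzero. The outputs on the data are linear in the weights within a cell, so they do not change. By (2), the new network is not $F^*$. ∎

## 4 Main results

**Angular volume of global minima.** The lower bound of [1] has the right form once $\log N$ is replaced by $\log(N/d_0)$.

**Theorem 4.** Under Assumptions 1–4, w.h.p.
$$\mathcal V(\mathcal G)=\exp\big(-(1+o(1))\,kd_0\log\alpha\big).$$

**Main result: angular volume ratio.**

**Theorem 5.** Under Assumptions 1–4, w.h.p.
$$\frac{\mathcal V(\mathcal O_0)}{\mathcal V(\mathcal G)}=\exp\big(-(1+o(1))\,d_0\log\alpha\big).$$
Moreover, outside a fraction $\alpha^{-(1+o(1))d_0}$ of $\mathcal G$, every global minimum has exactly $k$ nonzero output weights.

*Proof idea.* A typical cell has angular diameter $O(1/\alpha)$. Under Assumption 4, nearly orthogonal neurons cannot cancel on the data by moving so little, and so their output weights must vanish. What remains is a narrow network.

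A narrow network that agrees with the teacher on the data also has the teacher's gradient at most inputs. Its kinks must therefore cancel the teacher's kinks. One student neuron can cancel a teacher neuron only from inside the same cell, up to sign, at a cost of about $\alpha^{-d_0}$ in volume. Any other way requires a second nearby neuron, at the same cost again. Appendix A proves both theorems.

**Larger errors and corrupted labels.** Large test errors are far rarer, and this remains true when the student must also fit outliers.

**Theorem 6.** Under Assumptions 1–4, change the labels arbitrarily on a set of $s\ge0$ indices chosen independently of $X$. If $s>0$, assume also that $\alpha\ge N^\epsilon$ and $d_1\ge k+12\lceil s/d_0\rceil$. Fix $b>0$, and let $\eta=\eta(N)$ satisfy
$$(kd_0+s)/N\le\eta\le\alpha^{-\epsilon}.$$
Then w.h.p.
$$\mathcal V(\mathcal O_{\eta\alpha^b})\le e^{-\eta N}\,\mathcal V(\mathcal G).$$

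Thus the global minima of a typical region agree exactly with the teacher outside an input set of probability $\alpha^{o(1)}(kd_0+s)/N$. Since $\epsilon$ may be decreased, any constant test error has relative volume at most $\exp(-N\alpha^{-o(1)})$. The proof is in Appendix B.

**Wide networks.**

**Theorem 7.** There is an absolute constant $C$ such that, under Assumptions 1–3, if $d_1\ge CN$ then $\mathcal V(\mathcal O_0)\to1$ in probability.

For $d_0\le N^{2/3}$, Theorems 5 and 7 locate the transition at width of order $N$. This is $d_0$ times the width at which memorization becomes possible. The proof is in Appendix C.

## 5 Discussion

**Training algorithms.** Like the results of [1], ours describe the geometry of the loss. By Theorem 4, a random initialization is very unlikely to lie in $\mathcal G$. We do not show that SGD samples $\mathcal G$ according to volume. Theorem 5 does show that an algorithm which reaches a differentiable global minimum without recovering the teacher has selected an exponentially small part of $\mathcal G$.

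**Modifications and extensions.** We do not prove that the condition $d_1=o(\alpha^3)$ is necessary when $d_0\gg N^{2/3}$. Our proofs also need most labels to equal the teacher's real-valued outputs. They do not cover noise on every label, or thresholded labels.

# Supplementary information – Appendix

Part I derives the theorems from five lemmas, which are proved in Part II.

## Extended preliminaries

- We abbreviate $d=d_0$. Assumptions 2 and 3 give $k\le\alpha\le d$.
- We fix $a\in(0,\epsilon/50)$. Constants may depend on $a$, and $N$ is always sufficiently large.
- $\sigma_w(x)$ equals $1$ if $w\cdot x>0$, and $-1$ otherwise.
- For unit vectors, $\operatorname{dist}(w,u)=\sin\angle(w,u)=\|ww^\top-uu^\top\|$. It satisfies the triangle inequality.
- $P_U$ is the orthogonal projection onto a subspace $U$.
- A *step field with $r$ terms* is a function $H(x)=V_0+\sum_{i=1}^r\sigma_{w_i}(x)V_i$, with unit *directions* $w_i$ and coefficients $V_i\in\mathbb R^d$.
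- The *energy* of term $j$ of a step field is $1+\sum_{i\ne j}1/\operatorname{dist}(w_i,w_j)$.

**Fact 8** (a consequence of [11, Theorem 5.1]). Suppose a class of sets induces at most $\Pi$ subsets on any $2M$ points. With probability at least $1-\delta$ over $M$ independent samples from $\mathbb P$, every set $E$ in the class satisfies
$$\mathbb P(E)\le2\widehat{\mathbb P}(E)+\frac{4\log(4\Pi/\delta)}M,$$
where $\widehat{\mathbb P}$ is the empirical measure.

We bound $\Pi$ by Sauer's lemma: a class of VC dimension at most $D$ induces at most $(eM/D)^D$ subsets on $M\ge D$ points.

**Fact 9.** Let $w$ and the rows of $W$ be independent uniform unit vectors in $\mathbb R^d$.

1. For a fixed unit vector $u$, $\mathbb P(\operatorname{dist}(w,u)\le\theta)\le\theta^{d-1}$.
2. If $\dim U\le t^2d/4$, then $\mathbb P(\|P_Uw\|>t)\le2e^{-cdt^2}$.
3. If $d,d_1\le N$, then $\mathbb P(\|W\|>C\sqrt\alpha)\le2e^{-N}$.

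Part (1) holds because the distance has density proportional to $y^{d-2}/\sqrt{1-y^2}$. Parts (2) and (3) follow from [12, Theorems 5.1.4 and 4.6.1].

# Part I. Proofs of the main results

The first lemma passes from values on the data to gradients at new inputs.

**Lemma 10.** Fix a set of $s$ indices. W.h.p., every step field $H$ with $1\le r\le N$ terms that satisfies $H(x_n)\cdot x_n=0$ at all the other indices has
$$\mathbb P_x(H(x)\ne0)\le\frac{2s}N+\frac{Cr\log\alpha}\alpha.$$

Call a unit vector $w$ *loose* if its cell contains a point $w+\theta$ with $\theta\perp w$ and $\|\theta\|=K/\alpha$. Here $K$ is a sufficiently large absolute constant.

**Lemma 11.** W.h.p., the cells $\pm\mathcal C_j$ are distinct, the loose vectors have spherical measure at most $e^{-d}$, and
$$(3\alpha)^{-d}\le v_j\le(C\log\alpha/\alpha)^{d-1}\qquad(1\le j\le k).$$

The next two lemmas limit cancellation between neurons.

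**Lemma 12.** If a step field $H$ has $h$ terms with nonzero coefficient and energy at most $\Lambda$, then $h\le16\pi^2\Lambda\,\mathbb P_x(H(x)\ne0)$.

**Lemma 13.** For each integer $D\ge1$ there is $c_0\in(0,1)$ with the following property. Let $0<t\le c_0$ and $r\le t^{-D}$, and let $U$ be a subspace. Let $w_1,\dots,w_r$ be unit vectors with $\|P_Uw_i\|\le t$ and $|w_i\cdot w_j|\le t$ for $i\ne j$. Suppose that $q(x)$ is affine in $P_{U^\perp}x$ for each value of $P_Ux$. Then for every unit vector $z$,
$$\mathbb P_x\Big(\Big|\sum_iz_i|w_i\cdot x|+q(x)\Big|>c_0\Big)\ge c_0.$$

The last lemma reduces the student to a narrow network.

**Lemma 14.** W.h.p., there are

- a set $\mathcal E$ of matrices with $\mathcal V(\mathcal E)\le e^{-cN}$, and
- for each $I\subset[d_1]$ and $1\le R\le2\alpha^{1-\epsilon}$, a set $\mathcal E_{I,R}$, determined by the rows in $I$, with $\mathcal V(\mathcal E_{I,R})\le\exp(-cRd\alpha^a)$,

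such that the following holds. Suppose that $W\notin\mathcal E\cup\mathcal E_{I,R}$ has unit rows, and that each row outside $I$ lies in some $\pm\mathcal C_j$. Let $(W',z)$ be in the region of $W$ and agree with $F^*$ on all but at most $cN$ datapoints. Then $z_i\ne0$ for at most $R\alpha^{3a}$ indices $i\in I$.

## A. Volume of global minima and volume ratio: proof of Theorems 4 and 5

Fix $X$ that spans $\mathbb R^d$ and satisfies Lemmas 10 (with $s=0$), 11 and 14. Put
$$M=(d_1)_k\prod_{j=1}^kv_j.$$
Since $d_1\le\alpha^3$, Lemma 11 gives $M=\alpha^{-(1+o(1))kd}$ and $d_1\sum_jv_j\to0$.

Consider the matrices with exactly one row in each $\mathcal C_j$, and those with exactly one additional row in $\mathcal C_1$. Parts (1) and (3) of Lemma 3 give the first two bounds below. Part (2) and a union bound give the third:
$$\mathcal V(\mathcal G)\ge M/2,\qquad \mathcal V(\mathcal O_0)\ge v_1M/4,\qquad \mathcal V(\mathcal G\setminus\mathcal O_0)\le2^kM. \tag{A.1}$$

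Call a global minimum a *copy* if it computes $F^*$ and has exactly $k$ nonzero output weights. Let $\mathcal B\supset\mathcal O_0$ be the union of the regions containing a global minimum that is not a copy. We will prove
$$\mathcal V(\mathcal B)\le\alpha^{-(1-48a)d}M. \tag{A.2}$$
Since $2^k=\alpha^{o(d)}$ and $a$ is arbitrarily small, (A.1) and (A.2) imply both theorems.

**Step 1: matched and free neurons.** Let $W\in\mathcal B\setminus\mathcal E$ have unit rows. Let $(W',z)$ be a global minimum in its region that is not a copy.

Call teacher neuron $j$ *matched* if $\mathcal C_j\cup-\mathcal C_j$ contains a row of $W$. Let $J$ be the set of matched neurons. For each $j\in J$, designate one such row $\iota(j)$, lying in $\chi_j\mathcal C_j$ with $\chi_j=\pm1$. Call the remaining rows *free*, and let $I$ be their index set. Put
$$p=k-|J|,\qquad R=p+1,\qquad m=R\alpha^{3a}.$$
In Steps 2–4 we assume that $W\notin\mathcal E_{I,R}$. By Lemma 14, at most $m$ free rows have $z_i\ne0$. Call these rows *active*.

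**Step 2: the step field.** Give each active row the direction $w_i$ and the coefficient $z_iw_i'$. Give teacher neuron $j$ the direction $u_j$ and the coefficient
$$\chi_jz_{\iota(j)}w'_{\iota(j)}-z_j^*u_j\quad(j\in J),\qquad\qquad -z_j^*u_j\quad(j\notin J).$$
Discard the terms with coefficient zero. Let $H$ be the resulting step field, where $V_0$ collects the linear parts in (2.1), divided by $\beta$. The matrices $W$ and $W'$ have the same signs on the data, so
$$\beta H(x_n)\cdot x_n=F_{W',z}(x_n)-F^*(x_n)=0.$$
The number of terms is $r\le k+m\le3\alpha^{1-\epsilon+3a}$.

Suppose that $r=0$. Then every teacher neuron is matched, no row is active, and $z_{\iota(j)}|w'_{\iota(j)}\cdot x|\equiv z_j^*|u_j\cdot x|$ for each $j$. Hence $F_{W',z}-F^*$ is linear. It vanishes on the data, so $(W',z)$ is a copy, a contradiction. Thus $r\ge1$, and Lemma 10 gives $\mathbb P(H\ne0)\le Cr\log\alpha/\alpha$.

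Say that a row is *near* $u_j$ if their distance is less than $\epsilon/2$. A row is near at most one teacher neuron. A teacher term with no active row near it has energy at most $3r/\epsilon$. By Lemma 12, there are at most $Cr^2\log\alpha/\alpha\le r/2$ such terms. There are at most $2m$ other terms. Therefore
$$r\le4m,\qquad \mathbb P(H\ne0)\le R\alpha^{4a-1}. \tag{A.3}$$
Set $\theta_1=\alpha^{9a-1}$ and $\theta_2=\alpha^{14a-1}$.

**Step 3: the case $p=0$.** Here $R=1$. A term with no other direction within distance $\theta_1$ would have energy at most $r/\theta_1\le4\alpha^{1-6a}$. Lemma 12 and (A.3) would then give $1\le C\alpha^{-2a}$, which is false. Since the teacher neurons are separated, we conclude that
$$\text{some free row is within }\theta_1\text{ of another free row or of some }u_j. \tag{A.4}$$

**Step 4: the case $p\ge1$.** We claim that
$$\text{at least }\lceil3p/4\rceil\text{ teacher neurons each have two free rows within }\theta_2. \tag{A.5}$$
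Every unmatched teacher neuron is a term of $H$. One that does not have two active rows within $\theta_2$ belongs to one of three classes.

*(i) More than $\alpha^{4a}$ active rows are near it.* There are at most $m\alpha^{-4a}=R\alpha^{-a}$ such neurons.

*(ii) It is not in class (i), and no active row is within $\theta_1$.* Its energy is at most $\alpha^{4a}/\theta_1+3r/\epsilon\le2\alpha^{1-5a}$. By Lemma 12 and (A.3), there are at most $CR\alpha^{-a}$ such neurons.

*(iii) It is not in class (i), one active row is within $\theta_1$, and no other is within $\theta_2$.* For all such $j$ simultaneously, replace the direction $w_i$ of that row by the closer of $\pm u_j$, and merge the two terms. Each replacement changes $H$ on a set of probability at most $\theta_1$. So the new field $H'$ satisfies $\mathbb P(H'\ne0)\le2R\alpha^{9a-1}$.

The merged coefficient $\pm z_iw_i'-z_j^*u_j$ is nonzero. Otherwise $w_i'$ would be parallel to $u_j$, and $j$ would be matched. The merged term has energy at most $\alpha^{4a}/\theta_2+3r/\epsilon\le2\alpha^{1-10a}$ in $H'$. By Lemma 12, this class also has at most $CR\alpha^{-a}$ members.

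Since $R\le2p$, the three classes together contain at most $p/4$ neurons. This proves (A.5).

**Step 5: counting.** Fix $J$ and $\iota$. The designated rows fall in their cells, up to sign, with probability $\prod_{j\in J}2v_j$. The events $\mathcal E_{I,R}$, (A.4) and (A.5) involve only the free rows, so they are independent of the designated rows.

Let $q_0$ be the probability of (A.4), and for $p\ge1$ let $q_p$ be that of (A.5). The rows appearing in (A.5) are distinct, because the teacher neurons are separated. Fact 9(1), a union bound and $d_1\le\alpha^3$ give
$$q_0\le\alpha^{-(1-15a)d},\qquad q_p\le2^k\alpha^{-2\lceil3p/4\rceil(1-15a)d}.$$
There are $2^k$ choices of $J$, and for each at most $(d_1)_k$ choices of $\iota$. Using $v_j\ge\alpha^{-(1+a)d}$, we get
$$\frac{\mathcal V(\mathcal B\setminus\mathcal E)}M\le4^k\max_{0\le p\le k}\alpha^{(1+a)pd}\Big(q_p+e^{-c(p+1)d\alpha^a}\Big).$$

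The quantity $2\lceil3p/4\rceil(1-15a)-(1+a)p$ equals $1-31a$ when $p=1$. When $p\ge2$, it is at least $p(1-47a)/2\ge1-47a$. So the right-hand side is at most $2\cdot8^k\alpha^{-(1-47a)d}$.

Finally, $kd\log\alpha=o(N)$ implies $\mathcal V(\mathcal E)\le\alpha^{-d}M$. This proves (A.2). ∎

## B. Corrupted labels: proof of Theorem 6

Take $a\le b/4$ and $R=\eta\alpha$. Then $k+s/d\le R\le\alpha^{1-\epsilon}$.

**A lower bound on $\mathcal V(\mathcal G)$.** We use Baum's slab construction [13], as adapted to ReLU units in [1, 14]. Split the corrupted points into at most $3\lceil s/d\rceil$ blocks, each of size at most $d/2$.

For each block, choose a unit vector $w^0$ orthogonal to it, depending only on that block. Let $h$ be the shortest vector with $h\cdot x_n=1$ on the block. W.h.p. the following hold for all blocks and all datapoints:

- $\|x_n\|\le2\sqrt d$;
- the block's least singular value is at least $\sqrt d/5$, so $\|h\|\le4$;
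- $|w^0\cdot x_n|\ge N^{-3}$ for $x_n$ outside the block.

The points $w^0\pm N^{-4}h$ then lie in two cells whose signs differ exactly on the block. Each cell contains the ball of radius $N^{-5}$ around its point, and so has spherical measure at least $N^{-6d}$.

Every $v\in\mathbb R^d$ is a difference of two vectors in any given open cone. Hence two neurons in each of the two cells can together output $(1-\rho)v\cdot x_n$ on the block and zero on all other datapoints. The points of the block are linearly independent, so this produces any required corrections.

Placing one further row in each $\mathcal C_j$ gives
$$\mathcal V(\mathcal G)\ge(3\alpha)^{-kd}N^{-72d\lceil s/d\rceil}\ge\alpha^{-CRd}.$$
The last inequality uses $\alpha\ge N^\epsilon$ if $s>0$.

**The test error.** Apply Lemma 14 with $I=[d_1]$, noting that $s=o(N)$. Outside a set of volume $e^{-cN}+\exp(-cRd\alpha^a)$, every global minimum $(W',z)$ has at most $R\alpha^{3a}$ nonzero output weights. Since $Rd=\eta N\le N\alpha^{-\epsilon}$, this exceptional volume is at most $e^{-\eta N}\mathcal V(\mathcal G)$.

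For such a minimum, (2.1) gives $F_{W',z}(x)-F^*(x)=H(x)\cdot x$ for all $x$, where $H$ is a step field with at most $k+R\alpha^{3a}$ terms. By Lemma 10,
$$\operatorname{err}(W',z)\le2\eta+C\eta\alpha^{3a}\log\alpha\le\eta\alpha^b.$$
∎

## C. Wide networks: proof of Theorem 7

W.h.p., the normalized datapoints have pairwise inner products at most $t=d^{-1/3}$ in absolute value. Also $N\le t^{-6}$. Apply Lemma 13 with $U=\{0\}$, exchanging the roles of weights and inputs. By (2.1), every nonzero $e\in\mathbb R^N$ satisfies
$$\mathbb P_w\Big(\sum_ne_nf(w\cdot x_n)\ne0\Big)\ge c_0,$$
where $c_0$ is an absolute constant.

Expose the rows of the matrix $(f(w_i\cdot x_n))_{i,n}$ one at a time. While its rank is less than $N$, each new row raises the rank with probability at least $c_0$. For $d_1\ge2N/c_0$, the rank is therefore $N$ with probability $1-o(1)$. In that case some $z$ makes $(W,z)$ a global minimum.

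Almost surely no row is parallel to $u_1$, so this network is not $F^*$, by Lemma 3(2). Thus $\mathbb E\,\mathcal V(\mathcal O_0)\to1$. ∎

# Part II. Proofs of technical results

## D. From values to gradients: proof of Lemma 10

We first show that almost surely every such $H$ vanishes at all but $s+(r+1)d$ datapoints. This is a variant of the generic rank argument for Khatri–Rao products in [1, Lemma 14].

Fix $r$ and an array of signs $(\varsigma_{in})$. For $V=(V_0,\dots,V_r)$, put $L_n(V)=V_0+\sum_i\varsigma_{in}V_i$. Impose the $N-s$ equations $L_n(V)\cdot x_n=0$ one at a time.

Suppose that $L_n$ is not identically zero on the current solution space. That space is independent of $x_n$, so the new equation almost surely lowers its dimension. This can happen at most $(r+1)d$ times. At each of the other steps, $L_n$ vanishes on the current solution space, and hence on the final one. There are finitely many sign arrays, so the claim holds for all of them at once, including those that depend on $X$.

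Next we count the subsets that the sets $\{H\ne0\}$ induce on $2N$ points. There are at most $(2e\alpha)^{rd}$ sign arrays. Given the array, the zeros of $H$ are the points whose vectors $(1,\varsigma_{1n},\dots,\varsigma_{rn})$ lie in a subspace spanned by at most $r+1$ of these vectors. So
$$\Pi\le(2e\alpha)^{rd}(2N+1)^{r+1}\le\alpha^{Crd}.$$
Apply Fact 8 with $\delta=\alpha^{-rd}$, and sum the failure probabilities over $r$. ∎

## E. Sizes of cells: proof of Lemma 11

**Diameter.** If unit vectors $w,w'$ share a cell, the step field $(\sigma_w-\sigma_{w'})V$ vanishes on the data, for any $V\ne0$. It is nonzero with probability $\angle(w,w')/\pi$. By Lemma 10, w.h.p. all cells have angular diameter at most $C\log\alpha/\alpha$. Hence the cells $\pm\mathcal C_j$ are distinct, and Fact 9(1) gives the upper bound on $v_j$.

**Volume.** There are at most $(e\alpha)^d$ cells. Those of measure less than $(3\alpha)^{-d}$ therefore have total measure at most $(e/3)^d$. By rotation invariance, this also bounds the probability that a fixed $u_j$ lies in one of them. Take a union bound over the $k\le d$ teacher neurons.

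**Loose vectors.** The following estimate is essentially due to Long [15]. Fix $w$. By Chernoff's bound, with probability at least $1-e^{-Kd/16}$ there are $M\ge Kd/4$ datapoints with $|w\cdot x_n|\le K/\alpha$. Conditionally on all the values $w\cdot x_n$, their vectors $g_n=\sigma_w(x_n)P_{w^\perp}x_n$ are independent standard Gaussians in $w^\perp$.

If $w$ is loose, some half-space $\{g:g\cdot\theta\le-\|\theta\|\}$ contains none of these $M$ vectors. Such a half-space has probability greater than $0.15$. For large $K$, Fact 8 with $\Pi\le(2eM/d)^d$ shows that this happens with probability at most $e^{-3d}$.

Thus $\mathbb P_X(w\text{ is loose})\le e^{-2d}$. Integrate over $w$ and apply Markov's inequality. ∎

## F. Isolated hyperplanes: proof of Lemma 12

Let $x,x'$ be independent standard Gaussian vectors. Put $\tau=1/(4\pi\Lambda)$ and $\tilde x=x\cos\tau+x'\sin\tau$. The event $E_i=\{\sigma_{w_i}(x)\ne\sigma_{w_i}(\tilde x)\}$ has probability $\tau/\pi$, and it implies $|w_i\cdot x|\le|w_i\cdot x'|\tan\tau$.

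The density of $(w_i\cdot x,w_j\cdot x)$ is at most $1/(2\pi\operatorname{dist}(w_i,w_j))$. Conditioning on $x'$, we get
$$\mathbb P(E_i\cap E_j)\le\frac{4\tan^2\tau\;\mathbb E\,|w_i\cdot x'||w_j\cdot x'|}{2\pi\operatorname{dist}(w_i,w_j)}\le\frac{2\tau^2}{\operatorname{dist}(w_i,w_j)}.$$

For each of the $h$ given terms $j$, the probability that $E_j$ occurs and no other $E_i$ does is therefore at least $\tau/\pi-2\tau^2\Lambda=1/(8\pi^2\Lambda)$. These $h$ events are disjoint, and each implies $H(x)\ne H(\tilde x)$. Since $\tilde x$ is also standard Gaussian, $h/(8\pi^2\Lambda)\le2\,\mathbb P(H\ne0)$. ∎

## G. Nearly orthogonal neurons: proof of Lemma 13

We decorrelate the neurons by passing to high Hermite degrees, a device familiar from kernel eigenvalue bounds such as [16]. Put $\ell=2D+1$. Constants in this proof depend only on $D$, and $t$ is sufficiently small.

Condition on $P_Ux$, and write $y=P_{U^\perp}x$ and
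$$w_i\cdot x=b_i+\lambda_i\,\hat w_i\cdot y.$$
Here $b_i=w_i\cdot P_Ux$ and $\lambda_i\in[1/2,1]$, and the unit vectors $\hat w_i\in U^\perp$ satisfy $|\hat w_i\cdot\hat w_j|\le2t$ for $i\ne j$. Since $\mathbb E b_i^2\le t^2$, Markov's inequality shows that with probability at least $1/2$,
$$\sum_{i:|b_i|\le1}z_i^2\ge1/2.$$
Assume this from now on.

Let $h_i$ be the part of the function $g\mapsto|b_i+\lambda_ig|$ of Hermite degree greater than $\ell$. The function $|b_i+\lambda_ig|-|b_i|$ is bounded in absolute value by $|g|$, so $\|h_i\|_6\le C$. It is not a polynomial, so compactness gives $\|h_i\|_2\ge c$ whenever $|b_i|\le1$.

The function in the lemma equals $T+\psi$, where
$$T=\sum_iz_ih_i(\hat w_i\cdot y)$$
and $\psi$ is a polynomial in $y$ of degree at most $\ell$. In particular, $T$ and $\psi$ are orthogonal.

The projection of $\hat w_i$ onto the span of at most three other $\hat w_j$ has norm at most $4t$. By Mehler's formula, the conditional expectation of $h_i(\hat w_i\cdot y)$, given those $\hat w_j\cdot y$, has $L^2$ norm at most $C(4t)^\ell$. So in the expansions of $\mathbb ET^2$ and $\mathbb ET^4$, every product of the $h_i$ in which some index occurs exactly once has expectation $O(t^\ell)$. Using $\sum_i|z_i|\le\sqrt r$, we obtain
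$$\mathbb ET^2\ge c-Crt^\ell\ge c/2,\qquad \mathbb ET^4\le C+Cr^2t^\ell\le2C.$$

Gaussian hypercontractivity gives $\|\psi\|_4\le3^{\ell/2}\|\psi\|_2$. Together with orthogonality, this yields $\|T+\psi\|_2\ge c$ and $\|T+\psi\|_4\le C\|T+\psi\|_2$. The Paley–Zygmund inequality completes the proof. ∎

## H. Few active neurons: proof of Lemma 14

Put $t=\alpha^{-a}$. For $S\subset[d_1]$, let $U_S$ be the span of all the $u_j$ and of the rows $w_i$ with $i\in S$.

### H.1 Removing exceptional rows

Start with $S=\emptyset$. As long as possible, add to $S$, by a fixed rule, one of the following from $I\setminus S$:

- a loose row;
- a row with $\|P_{U_S}w_i\|>t$;
- two distinct rows with $|w_i\cdot w_j|>t$.

Let $\mathcal E_{I,R}$ be the event that the final set has more than $m=R\alpha^{3a}$ elements. On this event there are at least $\lceil m/2\rceil$ steps. Before each of the first $\lceil m/2\rceil$ steps, $\dim U_S\le k+m\le t^2d/4$.

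Fix the types and indices of these steps. Each step involves rows not used earlier. By Lemma 11 and Fact 9(2), its defining condition has conditional probability at most $2e^{-cdt^2}$. Since $dt^2\ge\alpha^{1-2a}\gg\log d_1$,
$$\mathcal V(\mathcal E_{I,R})\le\big(6d_1^2e^{-cdt^2}\big)^{\lceil m/2\rceil}\le\exp(-c'Rd\alpha^a).$$

### H.2 The remaining rows cannot cancel

Call a pair of disjoint sets $B,S\subset[d_1]$ *admissible* for $W$ if $|S|\le2\alpha^{1-\epsilon+3a}$ and
$$\|P_{U_S}w_i\|\le t\quad(i\in B),\qquad |w_i\cdot w_j|\le t\quad(i,j\in B,\ i\ne j).$$
This condition does not involve $X$. Let $Q_S$ be the linear space of functions $H(x)\cdot x$, where $H$ is a step field whose directions are the $u_j$ and the rows in $S$. Its dimension is at most $(1+k+|S|)d=o(N)$. Its members are affine in $P_{U_S^\perp}x$ once $P_{U_S}x$ is fixed.

Let $\mathcal T$ be the set of tuples $\Theta=(\theta_i)_{i\in B}$ with $\theta_i\perp w_i$ and $\sum_i\|\theta_i\|^2\le K^2/\alpha^2$. Put
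$$g_{z,q}(x)=\sum_{i\in B}z_i|w_i\cdot x|+q(x),\qquad \xi_\Theta(x)=\sum_{i\in B}\sigma_{w_i}(x)\,\theta_i\cdot x.$$
Let $c_0$ be the constant of Lemma 13 for $D=\lceil3/a\rceil$.

**Claim.** Fix $W$ with $\|W\|\le C\sqrt\alpha$, and an admissible pair $B,S$. With probability at least $1-e^{-cN}$ over $X$, for all unit $z\in\mathbb R^B$, all $q\in Q_S$ and all $\Theta\in\mathcal T$, the function $g_{z,q}+\xi_\Theta$ is nonzero on at least $c_0N/8$ datapoints.

*Proof.* We treat $g_{z,q}$ by the small-ball method [17]. Lemma 13 gives $\mathbb P(|g_{z,q}|>c_0)\ge c_0$. These functions lie in a linear space of dimension at most $d_1+\dim Q_S=o(N)$. Hence the sets $\{|g_{z,q}|>c_0\}$ induce $e^{o(N)}$ subsets on $2N$ points. By Fact 8, with probability at least $1-e^{-cN}$, each of these sets contains at least $c_0N/4$ datapoints.

Now we bound $\xi_\Theta$. Let $G_{ij}=w_i\cdot w_j$ for $i,j\in B$. Gaussian integration by parts, using $\theta_i\perp w_i$, gives
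$$\mathbb E\,\xi_\Theta^2=\frac2\pi\sum_{i,j}\arcsin(G_{ij})\,\theta_i\cdot\theta_j+\frac2\pi\sum_{i\ne j}\frac{(\theta_i\cdot w_j)(\theta_j\cdot w_i)}{\sqrt{1-G_{ij}^2}}.$$

The matrix with entries $\frac2\pi\arcsin G_{ij}$ is a convex combination of entrywise powers of $G$. Since $G$ is positive semidefinite with unit diagonal, each of these powers has operator norm at most $\|G\|\le\|W\|^2$, by Schur's inequality. Since $|G_{ij}|\le t$ for $i\neq j$, the second term is at most $\sum_{i,j}(\theta_i\cdot w_j)^2$. Therefore
$$\mathbb E\,\xi_\Theta^2\le2\|W\|^2K^2/\alpha^2\le C/\alpha.$$

Let
$$Z=\sup_{\Theta\in\mathcal T}\frac1N\sum_n\min\{1,|\xi_\Theta(x_n)|\}.$$
The value $\xi_\Theta(x)$ is the inner product of $\Theta$ with the vector $(\sigma_{w_i}(x)x)_{i\in B}$, whose expected squared norm is at most $d_1d$. Symmetrization and the contraction principle give
$$\mathbb EZ\le\frac C{\sqrt\alpha}+\frac{CK}\alpha\sqrt{\frac{d_1d}N}=\frac C{\sqrt\alpha}+CK\sqrt{\frac{d_1}{\alpha^3}}=o(1).$$

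Changing one datapoint changes $Z$ by at most $1/N$. By the bounded differences inequality, $Z\le c_0^2/8$ with probability at least $1-e^{-cN}$. On this event, for every $\Theta$, at most $c_0N/8$ datapoints have $|\xi_\Theta|>c_0$. Combining the two counts proves the claim. ∎

Let $\mathcal E$ be the set of $W$ for which the conclusion of the claim fails for some admissible pair. There are at most $3^{d_1}=e^{o(N)}$ pairs. Fact 9(3) and Fubini's theorem give $\mathbb E_X\mathcal V(\mathcal E)\le e^{-cN}$. By Markov's inequality, w.h.p. $\mathcal V(\mathcal E)\le e^{-cN/2}$.

### H.3 Conclusion

Let $W$ and $(W',z)$ be as in the lemma, with its constant $c$ chosen below $c_0/8$. Let $S$ be the set constructed in H.1, and let $B=I\setminus S$. This pair is admissible, and no row in $B$ is loose.

Cells are convex cones. So for $i\in B$, after a positive rescaling of the neuron that leaves the network unchanged, we may write $w_i'=w_i+\delta_i$ with $\delta_i\perp w_i$ and $\|\delta_i\|<K/\alpha$. On the data,
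$$|w_i'\cdot x_n|=|w_i\cdot x_n|+\sigma_{w_i}(x_n)\,\delta_i\cdot x_n.$$

The teacher, the neurons in $S$, the neurons outside $I$ and all the linear parts in (2.1) agree on the data with members of $Q_S$. Suppose that $z_B\ne0$. Then on the data,
$$\frac{F_{W',z}-F^*}{\beta\|z_B\|}=g_{z_B/\|z_B\|,\,q}+\xi_\Theta$$
for some $q\in Q_S$, where $\theta_i=z_i\delta_i/\|z_B\|$ defines an element $\Theta$ of $\mathcal T$.

Since $W\notin\mathcal E$, this function is nonzero on at least $c_0N/8$ datapoints, contradicting the hypothesis. Hence $z_B=0$, and at most $|S|\le R\alpha^{3a}$ of the output weights indexed by $I$ are nonzero. ∎
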